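# On a connected set of stationary points in the complementarity problem: a short proof

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed convex cone in $C^n$, let $e$ be an interior point of its polar cone, and let $g:S\to C^n$ be continuous. Write $D_r$ for the part of $S$ on which $\operatorname{re}(e,x)\le r$. Nanda and Nanda, extending work of Lemke and Eaves, found a closed connected set which consists of stationary points of the pairs $(D_r,g)$ and contains one for every $r\ge0$. We give a short proof of this theorem from Brouwer's fixed point theorem. The idea is to keep the set $D_r$ fixed and to replace $g$ by a pointwise convex combination of $g$ and $e$. Browder's continuation theorem is neither cited nor reproved, and no product space or family of projections is needed.

## 1. Introduction

We regard $C^n$ as a real euclidean space with inner product $\langle x,y\rangle=\operatorname{re}(x,y)$. Throughout, $S\subset C^n$ is a nonempty closed convex cone with polar

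$$S^*=\{y\in C^n:\langle x,y\rangle\ge0\text{ for all }x\in S\},$$

the vector $e\in\operatorname{int}(S^*)$ is fixed, and $g:S\to C^n$ is continuous. We put

$$\ell(x)=\langle e,x\rangle,\qquad D_r=\{x\in S:\ell(x)\le r\}\quad(r\ge0).$$

If $K$ is convex and $h$ maps $K$ into $C^n$, we call $x\in K$ a *stationary point* of $(K,h)$ when

$$\langle h(x),y-x\rangle\ge0\quad\text{for all }y\in K.\tag{1.1}$$

The stationary points of $(S,g)$ are precisely the solutions of the complementarity problem

$$x\in S,\qquad g(x)\in S^*,\qquad\langle g(x),x\rangle=0.$$

For affine maps on the real orthant, Lemke's method [8] follows a path of stationary points of the pairs $(D_r,g)$. Eaves [3] obtained a connected set of such points for continuous maps on the orthant; see also Kojima [6]. Nanda and Nanda [9, Theorem 3.1] extended this to arbitrary cones $S$ as above. Both [3] and [9] rely on Browder's theorem [2] on connected sets of fixed points, whose original proof uses the fixed point index. Solan and Solan [10] derived Browder's theorem from Brouwer's. Amster [1, Remark 2.1] shortened their argument to Whyburn's separation lemma, a Urysohn function and a fixed point in a product space.

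The simplest earlier proof known to us is therefore the reduction in [9] followed by the argument in [1]. It makes the radius an additional variable $s$ and considers the projection of $x-g(x)$ onto the moving set $D_s$. One must check that this is jointly continuous in $(x,s)$, find a continuum of fixed points in $D_r\times[0,r]$, and carry that continuum back to $S$. Rescaling $D_s$ to $D_1$ removes the moving projection, but the additional variable and the passage back remain.

In this note we dispense with all of these steps. For any function $\lambda:D_r\to[0,1]$, a stationary point $x$ of

$$\bigl(D_r,\,(1-\lambda)g+\lambda e\bigr)$$

is automatically a stationary point of $(D_{\ell(x)},g)$. So it is enough to solve a problem on the one set $D_r$, with $\lambda$ chosen to exclude the unwanted solutions.

The ingredients have a history. Adding a multiple of $e$ to the map is Lemke's artificial variable. Using a Urysohn function in place of a homotopy parameter is the device of Granas's topological transversality theorem (see [4]), and [10] and [1] use such a function to separate two parts of a solution set, as we do. Our contribution is to combine the two devices so that the whole argument takes place in $D_r$. After the main theorem we also deduce the other two theorems of [9], which require additional hypotheses.

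## 2. Preliminary results

We assume Brouwer's theorem: *a continuous map of a nonempty compact convex subset of a euclidean space into itself has a fixed point.* The three facts below are standard, and we prove them so that the whole argument is visible. The first is due to Hartman and Stampacchia [5].

**PROPOSITION 2.1.** *If $K\subset C^n$ is nonempty, compact and convex and $h:K\to C^n$ is continuous, then $(K,h)$ has a stationary point.*

*Proof.* The nearest point map $P$ onto $K$ is continuous and satisfies $\langle Pu-u,\,y-Pu\rangle\ge0$ for all $u\in C^n$ and $y\in K$. Brouwer's theorem gives $x\in K$ with $x=P(x-h(x))$. Taking $u=x-h(x)$ yields (1.1). ∎

**LEMMA 2.2.** *For every $r\ge0$ the set $D_r$ is compact and convex, and $D_r=rD_1$. In particular $D_0=\{0\}$.*

*Proof.* Choose $\delta>0$ such that $S^*$ contains the closed ball of radius $\delta$ about $e$. Pairing a nonzero $x\in S$ with $e-\delta x/\|x\|\in S^*$ gives $\ell(x)\ge\delta\|x\|$. So the closed convex set $D_r$ is bounded, and $D_0=\{0\}$. For $r>0$ the identity follows by scaling. ∎

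The last fact is the equality of components and quasi-components in a compact space [7, p. 169]. A set is *clopen* if it is both closed and open.

**LEMMA 2.3.** *Let $X$ be a compact metric space and let $a\in X$. If a closed set $F\subset X$ meets every clopen set containing $a$, then it meets the component of $a$.*

*Proof.* The clopen sets containing $a$ are stable under finite intersections. By compactness, a closed set that meets all of them meets their intersection $Q$. Thus $F$ meets $Q$, and it suffices to show that $Q$ is connected.

Suppose $Q$ is the union of disjoint closed sets $Q_1\ni a$ and $Q_2$. Enclose these in disjoint open sets $V_1$ and $V_2$. The closed set $X\setminus(V_1\cup V_2)$ misses $Q$, so it misses some clopen $A\ni a$. Then $A\cap V_1=A\setminus V_2$ is clopen and contains $a$. Hence $Q\subset V_1$, and $Q_2$ is empty. ∎

## 3. The main theorems

The following is Theorem 3.1 of [9].

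**THEOREM 3.1.** *Suppose that $S\subset C^n$ is a closed convex cone, $g:S\to C^n$ is continuous and $e\in\operatorname{int}(S^*)$. Then $S$ has a closed connected subset $T$ with these two properties:*

*(i) every $x\in T$ is a stationary point of $(D_r,g)$ for $r=\ell(x)$;*

*(ii) for every $r\ge0$, the set $T$ contains a stationary point of $(D_r,g)$.*

*Proof.* Let $Z$ be the set of all $x\in S$ that are stationary points of $(D_{\ell(x)},g)$. By Lemma 2.2,

$$Z=\{x\in S:\langle g(x),\ell(x)y-x\rangle\ge0\text{ for all }y\in D_1\},$$

so $Z$ is closed and contains $0$. Let $T$ be the component of $0$ in $Z$. It is closed and connected, and it satisfies (i).

To prove (ii), fix $r$ and consider the compact space $X=Z\cap D_r$. The stationary points of $(D_r,g)$ in $X$ form a closed set, and the component of $0$ in $X$ lies in $T$. By Lemma 2.3 it suffices to find such a point in an arbitrary clopen subset $A$ of $X$ containing $0$.

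Since $A$ and $X\setminus A$ are disjoint compact sets, there is a continuous $\lambda:D_r\to[0,1]$ equal to $0$ on $A$ and to $1$ on $X\setminus A$. (Take $\min\{1,N\operatorname{dist}(\cdot,A)\}$ with $N$ large.) Proposition 2.1 gives a stationary point $x$ of $(D_r,(1-\lambda)g+\lambda e)$. With $t=\lambda(x)$, this means

$$(1-t)\,\langle g(x),y-x\rangle\ \ge\ t\,\bigl(\ell(x)-\ell(y)\bigr)\quad\text{for all }y\in D_r.\tag{3.1}$$

If $t=1$, the choice $y=0$ forces $x=0$, which is impossible because $\lambda(0)=0$. So $t<1$. The right side of (3.1) is nonnegative for $y\in D_{\ell(x)}$, and therefore $x\in X$. As $\lambda(x)<1$, it follows that $x\in A$. Hence $t=0$, and (3.1) says that $x$ is a stationary point of $(D_r,g)$. ∎

**REMARK.** Brouwer's theorem is not a stronger tool than the result requires, since it follows at once from (ii). Take $S=R^n_+$ and $e=(1,\dots,1)$, so that $D_1$ is an $n$-simplex. Given a continuous $f:D_1\to D_1$, put $g(x)=x-f(Px)$, where $P$ is the nearest point map onto $D_1$. At a stationary point $x$ of $(D_1,g)$, the choice $y=f(x)$ in (1.1) gives $f(x)=x$.

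For completeness we deduce Theorems 3.2 and 3.3 of [9]. We keep the sets $Z$ and $T$ constructed above.

**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, suppose also that $g$ is strictly monotone, that is, $\langle g(x)-g(x'),x-x'\rangle>0$ for all distinct $x,x'\in S$. Then $T$ is the only subset of $S$ satisfying (i) and (ii), and it is arcwise connected.*

*Proof.* If $x$ and $x'$ are stationary points of $(D_r,g)$, adding their inequalities (1.1) gives $\langle g(x)-g(x'),x-x'\rangle\le0$, so $x=x'$. A set satisfying (i) lies in $Z$. If it also satisfies (ii), it contains each $x\in Z$, because $x$ is the only stationary point of $(D_{\ell(x)},g)$. Hence any such set equals $Z$, and in particular $T=Z$.

The same uniqueness shows that $\ell$ is injective on $T$. Since every $T\cap D_r$ is compact, $\ell$ is a homeomorphism of $T$ onto $\ell(T)$. This image is connected, so it is an interval, possibly a single point. ∎

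**THEOREM 3.3.** *Under the hypotheses of Theorem 3.1, let $r\ge0$ and let $U\subset S\setminus D_r$ meet every unbounded closed connected subset of $S$ that meets $D_r$. Suppose that each $x\in U$ admits some $w\in D_r$ with $\langle g(x),w-x\rangle\le0$. Then $(S,g)$ has a stationary point.*

*Proof.* We first find a number $k$, a stationary point $x$ of $(D_k,g)$, and a point $w\in S$ such that

$$\ell(w)<k\quad\text{and}\quad\langle g(x),w-x\rangle\le0.$$

If $T$ is bounded, choose $k>\sup\ell(T)$, take $x\in T$ from (ii), and put $w=x$. If $T$ is unbounded, then since $0\in T$ there is a point $x\in T\cap U$. Put $k=\ell(x)>r$, use (i), and take $w$ from the hypothesis.

In either case $x$ and $w$ both minimize $\langle g(x),\cdot\rangle$ on $D_k$. As $D_k$ is a neighbourhood of $w$ in the convex set $S$, this minimum is also the minimum on $S$. So $x$ is a stationary point of $(S,g)$. ∎
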